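# On the Price of Uniqueness for the Bellman Equation of LTL Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-discount surrogate reward for linear temporal logic (LTL) has a uniquely solvable Bellman equation when both discount factors are below one. The solution is then a biased estimate of the satisfaction probability. We ask how small this bias can be for any surrogate reward that has $m$ states of randomized memory and no discount factor above $\gamma<1$. Writing the bias as $O((1-\gamma)^\beta)$, we show that the best exponent for policy evaluation is exactly $m/2$. For optimal control it is $m/3$ if negative rewards are allowed and $\sqrt{m/3}$ if they are not, each up to an additive term of at most one. Thus the two-discount reward has the best exponent available without memory, random memory improves on it, and penalties reduce the required memory quadratically. The constant in $\sqrt{m/3}$ comes from the thinnest covering of the plane by translates of a triangle.

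## 1. Introduction

Planning for an LTL objective on a Markov decision process (MDP) reduces to a Büchi objective on a product MDP, in which accepting states must be visited infinitely often (Sickert et al., 2016). When the transition probabilities are unknown, this objective is usually replaced by a surrogate reward so that reinforcement learning can be applied (Hahn et al., 2019; Bozkurt et al., 2020). A widely used surrogate has one discount factor $\gamma_B$ for accepting states and another, $\gamma$, for the rest.

Xuan et al. (2024) identified two ways to make the Bellman equation of this surrogate uniquely solvable. One can take $\gamma<1$, or take $\gamma=1$ and clamp the solution to zero on the rejecting bottom strongly connected components (BSCCs). Clamping needs information about the transition graph, which must be supplied or learned separately (Xuan and Wang, 2026). Undiscounted control faces a further obstacle from end components (Chang and Bansal, 2026). Taking $\gamma<1$ avoids both difficulties, but it introduces a bias.

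Earlier work bounds the bias of particular rewards. Bozkurt et al. (2020) showed that it vanishes in a suitable limit. Voloshin et al. (2023) proved an $O(1-\gamma_B)$ bound for $\gamma=1$. Shao and Kwiatkowska (2023) added a counter of accepting visits and gave rules for choosing the parameters. The balanced choice $1-\gamma=(1-\gamma_B)^2$ remains in use (Bozkurt et al., 2026), and its bias is of order $\sqrt{1-\gamma}$. Alur et al. (2022) proved that exact translations into discounted rewards are impossible in general. We know of no work that determines how accurate the *best* discounted surrogate can be.

We answer this question for all finite probabilistic reward machines that read the acceptance signal. The answer differs between policy evaluation and control, because a controller observes the machine's memory and can time its accepting visits. In control it also depends on the sign of the rewards. Our lower bounds on the bias are explicit and hold for every $\gamma$. Our constructions use no knowledge of the MDP.

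Several classical ideas enter the proofs. The study of error against randomized memory goes back to Hellman and Cover (1970). Our covering argument was suggested by the length–width inequality of Moore and Shannon (1956), and it ends with a theorem of Januszewski (2010). The matching construction resembles Anderson's (1960) sequential test with converging boundaries. The conversion of stopping into discounting is taken from Veinott (1969).

## 2. Preliminaries

### 2.1 MDPs with Büchi Objectives

An MDP $\mathcal M=(S,A,P,s_0,B)$ has finitely many states and actions, an initial state $s_0$, and accepting states $B\subseteq S$. The label $L(s)$ is $1$ on $B$ and $0$ elsewhere. We write $p^*(s)$ for the maximal probability of $\square\lozenge B$ from $s$.

A Markov chain (MC) is an MDP with one action per state, as obtained by fixing a memoryless policy. A BSCC of an MC is *rejecting* if it is disjoint from $B$.

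Let $W=\{s:p^*(s)=1\}$. We use the following standard facts (Baier and Katoen, 2008, Chapter 10). Some memoryless deterministic policy attains $p^*$. The value $p^*$ equals the maximal probability of reaching $W$. Every end component that meets $B$ lies in $W$.

### 2.2 Surrogate Rewards with Memory

**Definition 1.** An *$m$-state surrogate with discount bound $\gamma<1$* consists of

- a memory set $X$ of size $m$ and an initial distribution $\mu$, written as a row vector;
- reward vectors $r_0,r_1\in\mathbb R^X$;
- nonnegative $X\times X$ matrices $M_0,M_1$ whose row sums are at most $\gamma$.

It is *nonnegative* if $r_0,r_1\ge0$. Throughout, $\eta:=1-\gamma$.

On reading label $c$ in memory state $x$, the surrogate pays $r_c(x)$. The sum of row $x$ of $M_c$ is the discount factor, and the normalized row is the law of the next memory state. The Bellman equation is

$$V(s,x)=r_{L(s)}(x)+\max_{a\in A(s)}\sum_{s',y}P(s,a,s')\,M_{L(s)}(x,y)\,V(s',y).\tag{1}$$

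Its right side is a $\gamma$-contraction. Hence (1) has a unique solution on every MDP, namely the optimal expected return over policies that observe $(s,x)$. The *value* of the surrogate is $\sum_x\mu(x)V(s_0,x)$. Its *bias* is the distance between this value and $p^*(s_0)$.

## 3. Problem Formulation

The reward studied by Xuan et al. (2024) is the case $m=1$ with

$$r_0=0,\qquad r_1=1-\gamma_B,\qquad M_0=\gamma,\qquad M_1=\gamma_B.\tag{2}$$

**Example 1.** On the chain with labels $1000\cdots$, the reward (2) has bias $1-\gamma_B$. On the chain with labels $1010\cdots$, it has bias $\gamma_B\eta/(1-\gamma\gamma_B)$. The first decreases in $\gamma_B$, the second increases, and they meet at the value $\sqrt\eta/(1+\sqrt\eta)$. For $\gamma=0.99$, every choice of $\gamma_B$ is therefore wrong by at least $1/11$ on one of these two chains.

To see whether another reward can do better, we compare rates. An *$m$-state design* assigns to each $\gamma$ near $1$ an $m$-state surrogate with discount bound $\gamma$, independently of the MDP. It has *order $\beta$* on a class of MDPs if its bias on each member is $O(\eta^\beta)$ as $\eta\to0$. The implied constant may depend on the MDP. With order $\beta$, an effective horizon $1/\eta=O(\varepsilon^{-1/\beta})$ suffices for bias $\varepsilon$.

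> **Problem Formulation:** For each $m$, find the supremum of the orders of $m$-state designs on all MCs, denoted $\beta^{\rm ev}(m)$, and on all MDPs, denoted $\beta^{\rm opt}(m)$. Find also the corresponding suprema $\beta^{\rm ev}_+(m)$ and $\beta^{\rm opt}_+(m)$ for nonnegative designs.

**Remark 1.** A surrogate reads only the acceptance label. Through the product with a limit-deterministic Büchi automaton, a design of order $\beta$ on all MDPs therefore has order $\beta$ for every LTL objective.

## 4. Overview of Main Results

**Theorem 1.**

1. For every $m\ge1$,
$$\beta^{\rm ev}(m)=\beta^{\rm ev}_+(m)=m/2.$$
If (1) is replaced by $V=0$ on the rejecting BSCCs, the best order on MCs becomes $m$.
2. For every $m\ge1$,
$$\sqrt{m/3}-1\le\beta^{\rm opt}_+(m)\le\sqrt{m/3}.$$
3. For every $m\ge3$,
$$\lfloor m/3\rfloor\le\beta^{\rm opt}(m)\le m/3.$$
4. For $m=1$, all four suprema equal $1/2$. The reward (2) with $\gamma_B=1-\sqrt\eta$ attains this order.

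Order $\beta$ thus costs about $2\beta$ memory states for evaluation, $3\beta$ for control with penalties, and $3\beta^2$ for control without them. In evaluation, the BSCC condition of Xuan et al. (2024) is worth exactly a doubling of the memory. The memory has to be random: no fixed deterministic automaton raises the order above $1/2$ (Remark 2).

## 5. Methodology

We introduce one tool for constructions and one for lower bounds, and then treat evaluation and control in turn. Proofs not given here are in the Appendix.

**Monitors.** A *monitor* is defined like a surrogate, with an initial state $x_0$ and substochastic matrices $K_0,K_1$. We read the missing mass of a row as the probability of halting, and $r_c(x)$ as an expected payment.

**Lemma 1.** Suppose $h:X\to[1,n]$ satisfies $K_ch\le h-\theta$ for $c=0,1$, where $\theta>0$. Then there is a surrogate with the same memory, rewards of the same signs, and $\eta=\theta/n$, whose value on every MDP is the monitor's maximal expected total payment.

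**Tests.** Our test MDPs emit the label blocks $\mathsf a=0$ and $\mathsf b=01$. A block is selected at a non-accepting state called a *hub*. Block $\mathsf a$ moves directly to the next hub, and block $\mathsf b$ moves there through an accepting state. A *sink* is absorbing and non-accepting.

| Test | Behavior | $p^*$ |
|---|---|---|
| $\mathrm{Coin}_p$ | One hub, where $\mathsf b$ is selected with probability $p$ | $1$ if $p>0$, else $0$ |
| $\mathrm{Stop}_k$ | $k$ fair random blocks, then a sink | $0$ |
| Free | One hub, where the controller selects the block | $1$ |
| Leak | As Free, but each $\mathsf b$ ends in a sink with probability $1/2$ | $0$ |

We use $0\le k\le m$ and $p\in\{1/2\}\cup\{j/(m+1):0\le j\le m+1\}$. This finite family does not depend on $\gamma$. The data of the two blocks are

$$M_{\mathsf a}=M_0,\qquad r_{\mathsf a}=r_0,\qquad M_{\mathsf b}=M_0M_1,\qquad r_{\mathsf b}=r_0+M_0r_1.$$

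For $p\in[0,1]^X$, let $M[p]$ and $r[p]$ mix the data of $\mathsf a$ and $\mathsf b$ in row $x$ with weights $1-p_x$ and $p_x$. A scalar $p$ stands for a constant vector. Put

$$v[p]=(I-M[p])^{-1}r[p],\qquad D[p]=\det(I-M[p]).$$

The value of $\mathrm{Coin}_p$ is then $\mu v[p]$.

**Lemma 2.**

(a) A nonnegative $k\times k$ matrix $M$ with row sums at most $\gamma$ satisfies $\det(I-M)\ge\eta^k$.

(b) If $f:[0,1]^X\to[0,\infty)$ is affine in each coordinate, then $f(p)\le2^mf(1/2)$ for all $p$.

(c) If the bias is at most $\varepsilon$ on $\mathrm{Coin}_{1/2}$ and on every $\mathrm{Stop}_k$, then $D[1/2]\le2^{m+1}\varepsilon$.

### 5.1 The case of policy evaluation

The *clock monitor* has stages $1,\dots,m$ and starts in stage $1$. At an accepting state in stage $x$, it pays $1$ and halts with probability

$$q_x=\begin{cases}0&x<(m+1)/2,\\ \sqrt\theta&x=(m+1)/2,\\ 1&x>(m+1)/2.\end{cases}$$

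At any step without payment, the stage advances with probability $\theta$. We call this a *tick*. A tick in stage $m$ halts the monitor. The first half of the clock waits for the chain to enter a BSCC, and the second half looks for an accepting state there.

**Proposition 1.** The clock monitor gives a nonnegative design of order $m/2$ on MCs. With clamping, order $m$ is attainable. The reward (2) with $\gamma_B=1-\sqrt\eta$ has order $1/2$ on all MDPs.

**Proposition 2.** Every $m$-state surrogate has bias at least $8^{-(m+1)/2}\eta^{m/2}$ on some test MC. With clamping, it has bias at least $2^{-(m+1)}\eta^m$ on some test MC.

The lower bound counts factors of the bias $\varepsilon$ in the determinant $D[0]\ge\eta^m$. Ignoring finite prefixes forces one factor, and separating $p=0$ from $p>0$ forces a second. Clamping removes the second requirement.

### 5.2 The case of optimal control

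The clock monitor is unsound for control, since a policy can save a single accepting visit for a stage in which it is paid.

#### 5.2.1 When rewards are nonnegative

We use the following theorem of Januszewski (2010); see also Sriamorn and Xue (2014). *Every covering of the plane by translates of a triangle has density at least $3/2$.*

A covering of a square can be repeated periodically. So if $m$ translates of a right isosceles triangle with legs $d$ cover a square, then

$$\text{the side of the square is at most }d\sqrt{m/3}.\tag{3}$$

**Proposition 3.** Every nonnegative $m$-state surrogate has bias at least

$$\frac1{18}\Big(\frac{\eta}{2m}\Big)^{\sqrt{m/3}}$$

on one of Free, Leak and $\mathrm{Coin}_{1/2}$. Each of these MDPs has at most three states.

*Proof.* Let $\varepsilon\in(0,1/18)$ bound the three biases; if there is no such $\varepsilon$, the claim holds. Let $u,w,v\in\mathbb R^X$ be the solutions of (1) at the hubs of Free, Leak and $\mathrm{Coin}_{1/2}$. They are nonnegative, and $v\le u$. Since the value of a sink is nonnegative,

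$$u\ge r_e+M_eu\quad(e=\mathsf a,\mathsf b),\qquad 2v=\sum_e(r_e+M_ev),$$
$$w\ge r_{\mathsf a}+M_{\mathsf a}w,\qquad 2w\ge r_{\mathsf b}+M_{\mathsf b}w.$$

The bias bounds give $\mu u\ge1/2$, $\mu w\le\varepsilon$ and $\mu(u-v)\le2\varepsilon$.

*Step 1: normalization.* Let $X'=\{x:u(x)>0\}$, and add absorbing states $\top$ and $\bot$. For $x,y\in X'$ define

$$K_e(x,y)=\frac{M_e(x,y)u(y)}{u(x)},\qquad K_e(x,\top)=\frac{r_e(x)}{u(x)}.$$

These numbers are nonnegative and sum to at most $1$. Send the remaining mass to $\bot$.

On $X'$ put $\alpha=w/u$ and $\rho=1-v/u$. Set $(\alpha,\rho)=(1,0)$ at $\top$ and $(0,1)$ at $\bot$. Both functions are nonnegative. Write $\Delta_ef=K_ef-f$. As $v=0$ outside $X'$, the relations above give

$$\Delta_{\mathsf a}\alpha\le0,\qquad \Delta_{\mathsf b}\alpha\le\alpha,\qquad \Delta_{\mathsf a}\rho=-\Delta_{\mathsf b}\rho=:\lambda\qquad\text{on }X'.\tag{4}$$

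*Step 2: lifetime.* Assign a block to each state of $X'$. The resulting transition matrix on $X'$ is diagonally similar to a nonnegative matrix with row sums at most $\gamma$. Diagonal similarity preserves the diagonal entries of all powers. Hence the expected number of visits to $y$ is at most $1/\eta$ when starting from $y$, and therefore from any state.

The expected absorption time is thus at most $m/\eta$ under every assignment. Let $h$ be its maximum over assignments, with $h(\top)=h(\bot)=0$. The optimality equation for $h$ gives

$$0\le h\le m/\eta,\qquad \Delta_eh\le-1\quad\text{on }X'.\tag{5}$$

*Step 3: one triangle per memory state.* For $\sigma,\sigma'\in[3,1/(6\varepsilon)]$, consider

$$f=\sigma\alpha+\sigma'\rho+\eta h/m.$$

Under the distribution $\mu(x)u(x)/\mu u$ on $X'$, the means of $\alpha$ and $\rho$ are at most $2\varepsilon$ and $4\varepsilon$. Hence $\min f\le2$. Since $f(\top),f(\bot)\ge3$, the minimum is attained at some $x\in X'$.

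At this state $\Delta_ef(x)\ge0$ for both blocks. By (4) and (5),

$$0\le\sigma'\lambda(x)-\eta/m,\qquad 0\le\sigma\alpha(x)-\sigma'\lambda(x).$$

Together with $f(x)\le2$, this yields

$$\eta/m\le\sigma'\lambda(x)\le\sigma\alpha(x)\le2.\tag{6}$$

For fixed $x$, the set of points $(\log\sigma,\log\sigma')$ satisfying (6) is either empty or a translate of

$$\{(t,t'):\log(\eta/m)\le t'\le t\le\log2\}.$$

So at most $m$ translates of a right isosceles triangle with legs $\log(2m/\eta)$ cover a square of side $\log(1/(18\varepsilon))$. Now apply (3). ∎

The matching construction places its memory states on the lattice of a thinnest covering. For $n\ge1$, the *lattice monitor* has memory

$$X_n=\{(i,j)\in\{1,\dots,n\}^2:\ 3\mid 2n-i-j,\ \text{ or }i=n,\ \text{ or }j=n\}$$

and starts at $(n,n)$. The coordinate $i$ measures the distance to payment, and $j$ the distance to giving up. For small $\delta>0$, each step makes at most one of three moves.

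| Move | Proposed point | Probability |
|---|---|---|
| 1 | $(i-1,\ j+1)$ | $\delta\,L(s)$ |
| 2 | $(i+1,\ j-1)$ | $\delta^2$ |
| 3 | $(i-1,\ j-2)$ | $\delta^3$ |

Both coordinates of a proposed point are first capped at $n$. Then the first applicable rule is used:

- If $j\le0$, the monitor halts without payment.
- If $i=0$, it pays $1$ and halts.
- Otherwise $i$ is increased by the least amount, at most $2$, that puts the point in $X_n$.

Moves 1 and 2 form a random walk between payment and giving up. Move 3 brings these two boundaries together, so no policy can keep the monitor running for long.

**Proposition 4.** The lattice monitor has at most $(n^2+4n)/3$ states. It gives a nonnegative design of order $n/3$ on all MDPs.

#### 5.2.2 When penalties are allowed

With negative rewards, a deposit can remove the incentive to time accepting visits. The *deposit monitor* has three phases of $k$ stages each.

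- Phase 1 ignores the labels.
- In phase 2, an accepting state yields the payment $-1$ and moves the monitor to the first stage of phase 3.
- In phase 3, at an accepting state, the monitor pays $2$ and halts with probability $q=1/\log(1/\theta)$.

At every step without a payment, the stage advances with probability $\theta$. The last tick of phase 1 starts phase 2. The last tick of phase 2 or phase 3 halts the monitor.

**Proposition 5.** The deposit monitor gives a $3k$-state design with bias $O(\eta^k\log^k(1/\eta))$ on every MDP.

**Proposition 6.** For $m\ge3$, every $m$-state surrogate has bias at least $32^{-(m+1)/3}\eta^{m/3}$ on some test MDP.

The proof separates the memory states that a controller can reach cheaply by waiting from the rest. It eliminates them through a first-return matrix, the device that Xuan et al. (2024) use to eliminate undiscounted states. The two parts of the memory each contribute a factor $\varepsilon$, and Lemma 2(c) contributes a third.

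**Proof for Theorem 1.** The tests form a finite family that is independent of $\gamma$. A design of order $\beta$ therefore has maximal bias $O(\eta^\beta)$ over the tests in its class. Propositions 2, 3 and 6 then give all upper bounds on the orders, including $1/2$ for $m=1$.

Proposition 1 gives the lower bounds in parts 1 and 4. Unused memory states can always be added, so Proposition 5 with $k=\lfloor m/3\rfloor$ completes part 3. The lower bound in part 2 is trivial for $m\le2$. For $m\ge3$, apply Proposition 4 with $n=\lfloor\sqrt{3m}\rfloor-2$. Then $(n^2+4n)/3<m$ and $n/3>\sqrt{m/3}-1$. ∎

**Remark 2.** The bounds on the four suprema persist if $r_c$ and $M_c$ may also depend on the state of a deterministic finite automaton that reads the labels. The automaton may have any size, but it must not depend on $\gamma$. A bounded counter of accepting visits is an example.

To see this, choose an automaton state that lies in a reachable bottom component and on a cycle of the letter $0$. Take that cycle as $\mathsf a$, and take as $\mathsf b$ a loop at the same state beginning with $01$. Precede every test by a word leading to this state. The block matrices are still $m\times m$. The prefix replaces $\mu$ by a nonnegative vector and adds one constant $r_*$ to all test values.

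The proofs use only differences of test values, with two exceptions. In Proposition 2, replace $1-\mu v[p]$ by $1-r_*-\mu v[p]$. In Proposition 3, Leak gives $0\le r_*\le\varepsilon$, so $\mu w\le\varepsilon$ and $\mu u\ge1/2$ still hold.

## 6. Conclusion

Securing a unique Bellman solution by discounting costs a bias of order $\sqrt{1-\gamma}$, and no fixed deterministic memory reduces this order. With $m$ states of random memory, the best exponent is $m/2$ for evaluation. For control it is within one of $m/3$ with penalties and within one of $\sqrt{m/3}$ without them. We have not closed these two additive gaps in general. The constants in our constructions grow with $m$ and with the hitting times of the MDP, so their effect on sample complexity is a separate question.

## Appendix

### Proof of Lemma 1

Start at $x_0$, and use the matrices $M_c(x,y)=K_c(x,y)h(y)/h(x)$ and the rewards $r_c(x)h(x_0)/h(x)$. Row $x$ sums to at most $1-\theta/h(x)\le1-\theta/n$.

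Under every policy, the monitor halts in expected time at most $n/\theta$. Its maximal expected payment $U(s,x)$ is therefore finite and solves (1) with the data $(r_c,K_c)$. Then $U(s,x)h(x_0)/h(x)$ solves (1) for the new surrogate, and it equals $U$ at $x_0$.

The same argument applies with clamping, where the monitor is halted on entering a rejecting BSCC. ∎

### Proof of Lemma 2

(a) Every eigenvalue $\zeta$ of $M$ has $|\zeta|\le\gamma$. The determinant is positive and equals $\prod|1-\zeta|\ge\eta^k$.

(b) The value $f(1/2)$ is the average of the $2^m$ nonnegative values at the vertices of the cube. The value $f(p)$ is at most the largest of them.

(c) Put $M=M[1/2]$. The value of $\mathrm{Coin}_{1/2}$ minus that of $\mathrm{Stop}_k$ is

$$y_k=\mu M^k\big(v[1/2]-v[0]\big).$$

Hence $|y_k-1|\le2\varepsilon$ for $0\le k\le m$. Write $\det(zI-M)=\sum_k\chi_kz^k$. Its roots lie in the unit disk, so $\sum_k|\chi_k|\le2^m$. The Cayley–Hamilton theorem gives $\sum_k\chi_ky_k=0$. Therefore

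$$D[1/2]=\sum_k\chi_k(1-y_k)\le2^{m+1}\varepsilon.$$

With clamping, the same proof holds with $v[0]$ replaced by $0$. ∎

### Estimates for a fixed MDP

The three constructions share the following notation. Let $\pi$ be a memoryless policy attaining $p^*$, and let $Z$ be the union of its rejecting BSCCs. Under $\pi$, the set $Z$ is reached with probability $1-p^*(s_0)$.

Let $T(s)$ be the expected time to reach $B\cup Z$ under $\pi$. Let $N(s)$ be the maximal expected number of accepting visits before reaching $W$. It is finite because no end component outside $W$ meets $B$. We have

$$\sum_{s'}P(s,\pi(s),s')T(s')=T(s)-1\qquad(s\notin B\cup Z),\tag{7}$$

$$\sum_{s'}P(s,a,s')N(s')\le N(s)-L(s)\qquad(s\notin W,\ a\in A(s)).\tag{8}$$

Choose $\tau\ge1$ to bound $T$, $N$, and the expected time to enter a BSCC under $\pi$, from every state.

Suppose that a coin of bias $\theta$ produces ticks, and that a coin of bias $q$ is tossed at each accepting visit. Under $\pi$, the following hold from any state.

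- **(R1)** A tick occurs before the chain enters a BSCC with probability at most $\theta\tau$.
- **(R2)** A tick occurs before both the first success of the $q$-coin and entry into $Z$ with probability at most $\theta(\tau+1)/q$.

Both follow by bounding the expected number of ticks. For (R2), the expected number of rounds of reaching $B\cup Z$ and tossing is at most $1/q$, and each round has expected length at most $\tau+1$. By the Markov property, these bounds multiply over successive stages.

### Proof of Proposition 1

Lemma 1 applies to the clock monitor with $h(x)=m+1-x$ and gives $\eta=\theta/m$. Let $k=\lfloor m/2\rfloor$.

A path that violates the objective can be paid only before it enters a BSCC. This requires $k$ ticks and, if $m$ is odd, a further tick or payment in the middle stage. By (R1), the probability is $O(\theta^{m/2})$.

A path that satisfies the objective never enters $Z$. It goes unpaid only if every stage with $q_x>0$ is left by a tick. By (R2), this has probability at most

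$$\prod_{x:\,q_x>0}\frac{\theta(\tau+1)}{q_x}=O(\theta^{m/2}).$$

The bias is at most the sum of these two probabilities.

With clamping, use a monitor that ignores the labels and pays $1$ at its $m$-th tick. Almost every satisfying path is paid. By (R1), the probability that a violating path is paid is at most $(\theta\tau)^m$.

Finally, let $\delta=\sqrt\eta$ and $\gamma_B=1-\delta$. The reward (2) is the monitor that pays $1$ and halts with probability $\delta$ at accepting states, and halts unpaid with probability $\delta^2$ elsewhere. Under any policy it pays before $W$ is reached with probability at most $\delta\tau$. Under $\pi$ it halts unpaid before $Z$ is reached with probability at most $\delta(\tau+1)$, by (R2). Its bias is thus at most $(\tau+1)\sqrt\eta$. ∎

### Proof of Proposition 2

Let $\varepsilon$ be the largest bias on the test MCs. We may assume $\varepsilon\le1/2$. By Cramer's rule,

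$$E(p)=D[p]\,(1-\mu v[p])$$

is a polynomial of degree at most $m$ in the scalar $p$. As a function on $[0,1]^X$, the determinant $D$ is positive and affine in each coordinate. Lemma 2(b,c) therefore gives $D[p]\le2^{2m+1}\varepsilon$. Hence

$$\big|E\big(j/(m+1)\big)\big|\le2^{2m+1}\varepsilon^2\qquad(1\le j\le m+1).$$

The finite difference of $E$ of order $m+1$ vanishes, so $E(0)\le2^{m+1}\cdot2^{2m+1}\varepsilon^2$. On the other hand, Lemma 2(a) and the test $\mathrm{Coin}_0$ give $E(0)\ge\eta^m/2$. Thus $\eta^m\le8^{m+1}\varepsilon^2$.

With clamping, Lemma 2(a,c) gives $\eta^m\le D[1/2]\le2^{m+1}\varepsilon$ directly. ∎

### Proof of Proposition 4

*Size.* There are $2n-1$ points with $i=n$ or $j=n$. Among the other $(n-1)^2$ points, at most $((n-1)^2+2)/3$ satisfy the congruence. The total is at most $(n^2+4n)/3$.

*Discount.* Put $h(i,j)=n-\lfloor(2n-i-j)/3\rfloor$, which lies in $[1,n]$ on $X_n$. Proposals 1 and 2 preserve $h$, and proposal 3 lowers it by one. Capping cannot raise it. The final increase of $i$ stops no later than when $3\mid2n-i-j$, so it preserves $h$. Lemma 1 therefore applies with $\eta=\delta^3/n$.

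*Two potentials.* Let $(i',j')$ be the point after a completed move, including a halting point. The rules give:

- After move 1, $(i',j')$ is $(i-1,j+1)$, or $(i-1,j)$ with $j=n$, or $(i,j+1)$ with $i=n$.
- After move 2, $i\le i'\le i+3$ and $j'=j-1$.
- After move 3, $i-1\le i'\le i+1$ and $j'=j-2$.

Let $C=80\tau$ and $z=C\delta$, and take $\delta$ so small that $z\le1/2$. Define

$$F(i,j)=z^i2^j,\qquad G(i,j)=2^iz^j.$$

The three moves multiply $F$ by at most $2/z$, $1/2$ and $1/(4z)$. They multiply $G$ by at most $1/2$, $8/z$ and $2/z^2$. For one step at state $s$, it follows that

$$\mathbb E[F'/F]\le1+\frac{2L(s)}C-\frac{\delta^2}2+\frac{\delta^2}{4C}\le1+\frac{L(s)}{2\tau},\tag{9}$$

$$\mathbb E[G'/G]\le1-\frac{\delta L(s)}2+\frac{8\delta}C+\frac{2\delta}{C^2}\le1-\frac{\delta L(s)}2+\frac{\delta}{8\tau}.\tag{10}$$

Given the history and the action, the memory move and the MDP transition are independent.

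*Upper bound on the value.* Let $\phi=1+N/\tau\in[1,2]$. Outside $W$, by (8), one step multiplies $\phi$ in expectation by at most $1-L(s)/(2\tau)$. By (9), under any policy, $F\phi$ is a supermartingale until the monitor halts or $W$ is reached.

It starts at most $2(2z)^n$, and it is at least $1$ at a payment. So a payment before $W$ is reached has probability at most $2(2z)^n$. The value is therefore at most $p^*(s_0)+2(2z)^n$.

*Lower bound on the value.* Use $\pi$, and let $\psi=1+\delta T/(4\tau)\in[1,2]$. Outside $B\cup Z$, by (7), one step multiplies $\psi$ in expectation by at most $1-\delta/(8\tau)$. On $B$ the factor is at most $1+\delta/4$, while the right side of (10) is at most $1-3\delta/8$. Hence $G\psi$ is a supermartingale until the monitor halts or $Z$ is reached.

It starts at most $2(2z)^n$, and it is at least $1$ at an unpaid halt. Since the monitor halts almost surely, the value is at least $p^*(s_0)-2(2z)^n$.

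The bias is thus at most $2(160\tau)^n(n\eta)^{n/3}$. ∎

### Proof of Proposition 5

Number the stages $1,\dots,3k$. Lemma 1 applies with $h(x)=3k+1-x$ and gives $\eta=\theta/(3k)$.

Fix any policy, and suppose the deposit is made at state $s$. The later payment of $2$ has probability at most $p^*(s)+qN(s)$. The conditional expected total is thus at most

$$2p^*(s)+2qN(s)-1.$$

Since $N=0$ on $W$ and $p^*<1$ elsewhere, this is at most $p^*(s)$ for all $s$ once $q$ is small. Without a deposit the total is zero. The process $p^*(s_t)$ is a nonnegative supermartingale, so by optional stopping the value is at most $p^*(s_0)$.

Now use $\pi$. By (R1), phase 1 ends inside a BSCC except with probability $(\theta\tau)^k$. If that BSCC is rejecting, the total is $0$. If it is accepting, the total is $1$ unless phase 2 or phase 3 runs out. By (R2), this has probability $O((\theta/q)^k)$. The total always lies in $[-1,1]$, so the value is at least $p^*(s_0)-O((\theta/q)^k)$. ∎

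### Proof of Proposition 6

Let $\varepsilon$ be the largest bias on the tests, which is positive by Proposition 2. For $m\ge3$ the claimed bound is below $\eta/(8m)$, so we may assume $\varepsilon\le\eta/(8m)$.

Let $u$ be the solution of (1) at the hub of Free. Define the costs $c_e=u-r_e-M_eu\ge0$, and let $c[p]$ be their row-wise mixture. Put

$$J[p]=(I-M[p])^{-1}c[p]=u-v[p]\ge0,\qquad \ell=J[0].$$

The bias bounds give $\mu J[1/2]\le2\varepsilon$ and $\mu\ell\ge1-2\varepsilon\ge3/4$.

By Cramer's rule, each entry of $D[p]J[p]$ is a determinant whose row $x$ depends affinely on $p_x$ alone. Hence Lemma 2(b) applies to $D[p]\,\mu J[p]$. It also applies to the same expression formed from any principal submatrix.

*Step 1: the states reached by waiting.* Let $\omega_x$ be the total weight, under $\mu$ and $M_{\mathsf a}$, of the memory paths that end at their first visit to $x$. Put

$$g=\ell-c_{\mathsf b}-M_{\mathsf b}\ell=r_{\mathsf b}+M_{\mathsf b}v[0]-v[0].$$

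In Leak, consider playing $\mathsf a$ until the memory is $x$, then $\mathsf b$ once, and then $\mathsf a$ forever. This policy has return $\mu v[0]+\omega_xg(x)$, which is at most $\varepsilon$. Since $\mu v[0]\ge-\varepsilon$, we get $\omega_xg(x)\le2\varepsilon$.

Let $Y=\{x:\omega_x\ell(x)\ge1/(4m)\}$. Then

$$g\le8m\varepsilon\,\ell\le\eta\,\ell\qquad\text{on }Y.\tag{11}$$

*Step 2: the determinant on $Y$.* Let $D_Y$ and $\mu J_Y$ be computed after restricting $M[p]$, $c[p]$ and $\mu$ to $Y$. Splitting each path at its first state outside $Y$ gives

$$\mu\ell\le\mu J_Y[0]+\sum_{x\notin Y}\omega_x\ell(x)\le\mu J_Y[0]+\tfrac14.$$

Thus $\mu J_Y[0]\ge1/2$, whereas $\mu J_Y[1/2]\le\mu J[1/2]\le2\varepsilon$. By Lemma 2(a,b),

$$\eta^{|Y|}/2\le D_Y[0]\,\mu J_Y[0]\le2^{m+1}\varepsilon\,D_Y[1/2].$$

Let $p^\circ$ equal $1/2$ on $Y$ and $0$ on $\bar Y=X\setminus Y$. Write $M=M[p^\circ]$ and $c=c[p^\circ]$. The first-return matrix

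$$M'=M_{\bar Y\bar Y}+M_{\bar YY}(I-M_{YY})^{-1}M_{Y\bar Y}$$

is nonnegative with row sums at most $\gamma$. The Schur complement formula and Lemma 2(a) give

$$D[p^\circ]=D_Y[1/2]\det(I-M')\ge\frac{\eta^m}{2^{m+2}\varepsilon}.\tag{12}$$

*Step 3: the cost of $p^\circ$.* For $t\in[0,1]^X$, put

$$Q(t)=I-M-\eta\operatorname{diag}(t_x-1/2).$$

This matrix has nonpositive off-diagonal entries and positive row sums. It therefore has a positive determinant and a nonnegative inverse.

The vector $\ell-c-M\ell$ equals $g/2$ on $Y$ and $0$ elsewhere. By (11), $Q(1)\ell\le c$, and hence $\mu Q(1)^{-1}c\ge\mu\ell\ge1/2$.

Each eigenvalue $\zeta$ of $M$ satisfies $|1-\eta/2-\zeta|\ge|1-\zeta|/2$. So $\det Q(1)\ge2^{-m}D[p^\circ]$. Lemma 2(b) applies to $\det Q(t)\,\mu Q(t)^{-1}c$, again by Cramer's rule. Comparing $t=1$ with $t=1/2$ gives

$$\mu J[p^\circ]\ge2^{-2m-1}.\tag{13}$$

*Step 4: conclusion.* Combining (12), (13) and Lemma 2(b,c),

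$$\frac{\eta^m}{2^{3m+3}\varepsilon}\le D[p^\circ]\,\mu J[p^\circ]\le2^mD[1/2]\,\mu J[1/2]\le2^{2m+2}\varepsilon^2.$$

Therefore $\eta^m\le32^{m+1}\varepsilon^3$. ∎
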